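# One Gap Is Enough: Near-Optimal Nash-Value Regret in Fully Mixed Bandit Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays an unknown $d\times d$ zero-sum game against an adaptive opponent. After each round it sees the opponent's column and one bounded noisy payoff. For games with a unique, fully mixed equilibrium, polylogarithmic Nash-value regret is known, but the constants are either unspecified or high-degree polynomials in several regularity parameters. We show that one of these parameters suffices: the deletion gap $\Delta$, the smallest gain in value from removing a column. On this class, an algorithm that knows only $d$ has expected regret
$$O\Big(\frac d\Delta\big(\log T+\log^9(1/\Delta)\big)\Big),$$
and also $\widetilde O(\sqrt{dT})$ uniformly over the class. The gap never exceeds $1/d$. For $\Delta\le1/(8d)$ we prove a lower bound of order $(d/\Delta)\log(1+T\Delta^2/d)$ over games with gap at least $\Delta$. In this range the minimax expected regret is therefore $\Theta((d/\Delta)\log T)$ once $\log T\ge\log^9(1/\Delta)$, and it is $\min\{\sqrt{dT},d/\Delta\}$ up to logarithms for all $T\ge64d^3$. The proof rests on a coupling of the two equilibrium strategies, which shows that the equilibrium is a good experimental design for its own estimation.

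## 1 Introduction

In a stochastic bandit with $d$ arms, one number describes the difficulty of an instance. If the gap is $\Delta$, the optimal regret is about $\sqrt{dT}$ until time $d/\Delta^2$ and about $(d/\Delta)\log T$ afterwards. We ask whether mixed-strategy play in an unknown game obeys a comparable law.

The model is that of O'Donoghue et al. (2021). The learner announces a mixed row strategy, an opponent answers with a column, and the learner observes that column and one payoff. Regret is measured against the value of the game. Polylogarithmic regret is now known for every fixed game (Zhang, 2026), with an unspecified game-dependent constant. Such a bound does not say when the fast rate begins to improve on $\sqrt{dT}$.

Our starting point is *When Less Is More* (Anonymous, 2027), which gives explicit constants for square games with a unique, fully mixed equilibrium. That paper uses the deletion gap $\Delta$ to price the opponent's option of hiding a column. Its bound also involves the smallest equilibrium probabilities and a condition number, and it contains a term of order at least $d^5/\Delta^3$. For the identity game, its specialized bound contains $d^8$. It leaves open the optimal dependence on these parameters and on the dimension, as well as a uniform worst-case guarantee.

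Two obstacles stand in the way of the bandit law. First, accurate estimation requires sampling rows roughly in proportion to the unknown equilibrium, whose coordinates may be very unequal. Second, the opponent can exploit any exploration that the learner forces. We avoid forced exploration. The learner competes within a set of strategies that are all informative, and we prove that this set contains the equilibrium unless the opponent has paid to prevent it.

The paper makes three contributions, all for square games with a unique, fully mixed equilibrium.

1. *The deletion gap controls conditioning.* The strategies that punish withheld columns form a coupling of the two equilibrium strategies. Consequently, a strategy whose payoff varies little across columns is close to equilibrium in $\chi^2$ divergence, with no factor of $d$ (Proposition 1).
2. *A finite-time bound with one gap.* Design-Penalized Equalization (DPE) has expected regret $O((d/\Delta)(\log T+\log^9(1/\Delta)))$ and $\widetilde O(\sqrt{dT})$ simultaneously. It is given neither $\Delta$ nor $T$ (Theorem 1).
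3. *A matching lower bound.* For $\Delta\le1/(8d)$, the coefficient $d/\Delta$ of $\log T$ cannot be improved over games with gap at least $\Delta$ (Theorem 2). On a family of perturbations of the shifted identity game, the optimal coefficient has order $d^2$ (Corollary 2).

## 2 Related Work

**Bandit learning against adaptive opponents.** EXP3 has $\widetilde O(\sqrt{dT})$ external regret, which also bounds Nash-value regret (Auer et al., 2002). Our base learner uses the implicit-exploration estimator and the exponential inequality of Neu (2015). O'Donoghue et al. (2021) obtain square-root regret by optimism. Ito et al. (2026) prove logarithmic bounds against the pure maximin value, a weaker benchmark in fully mixed games.

**Instance-dependent fast Nash-value regret.** Maiti et al. (2026) prove polylogarithmic bounds under full-matrix feedback, and for $2\times2$ games under bandit feedback. They introduced local play around an estimated equilibrium and the argument that an opponent must either reveal a column or concede a surplus. Anonymous (2027) extends this learn-or-earn argument to fully mixed games of any dimension, using a ledger across scales, and obtains $O(\log T\log\log T)$ at fixed confidence. We use both ideas. Zhang (2026) proves expected regret $C(A)\log^2(eT)$ for all finite games. Our class is smaller than Zhang's. Within it we obtain a single logarithm, explicit dependence on the game, and a lower bound.

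**Experimental design and estimation.** Our test statistic is analogous to that of Anderson and Rubin (1949), with columns acting as instruments. Our penalty is an E-optimality criterion. Zhao et al. (2024) use such criteria, with designs computed from the preceding phase, for pure exploration with instruments. Our recursion of decreasing regularizers resembles the one used for spectral sparsification by Kapralov et al. (2014). The lower bound uses the van Trees inequality (Gill and Levit, 1995), a standard route to logarithmic regret lower bounds.

## 3 Setting

**Interaction and feedback.** Let $d\ge2$, let $A\in[0,1]^{d\times d}$ be unknown, and let $\mathcal S$ be the probability simplex in $\mathbb R^d$. In round $t$ the learner announces $p_t\in\mathcal S$. The opponent, who may use $A$, $p_t$ and the history, picks a column $j_t$. The learner draws $i_t\sim p_t$ and observes $j_t$ and a payoff $Y_t\in[0,1]$. Given everything before it, $Y_t$ has mean $A_{i_tj_t}$.

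**Performance measure.** With $v$ the value of $A$ and $A_j$ its $j$th column,
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(v-p_t^\top A_{j_t}\big).$$

**Instance class.**

**Assumption 1.** *The game has a unique equilibrium $(x^\star,y^\star)$, and both strategies have full support.*

Thus $A^\top x^\star=Ay^\star=v\mathbf 1$. Let $v_{-j}$ be the value with column $j$ removed. The *deletion gap* is
$$\Delta=\min_j\,(v_{-j}-v).$$
It is positive, since otherwise a reduced game would supply a second optimal column strategy.

Write $D_p=\mathrm{diag}(p)$ and $J=\mathbf 1\mathbf 1^\top$. We identify a symmetric matrix $H$ with the form $H(x)=x^\top Hx$. For positive $c\in\mathcal S$ and $\mathbf 1^\top x=1$, let
$$\chi^2(x\|c)=\sum_i\frac{(x_i-c_i)^2}{c_i}=(D_c^{-1}-J)(x).$$
The *spectral gap* $\sigma\ge0$ is defined by
$$\sigma^2=\inf_{\mathbf 1^\top x=1,\ x\ne x^\star}\frac{\sum_jy^\star_j(x^\top A_j-v)^2}{\chi^2(x\|x^\star)}.\tag{1}$$
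Throughout, $C$ denotes a universal constant that may change between occurrences.

## 4 Method

DPE runs epochs $k=k_0,k_0+1,\dots$, where $k_0=\max\{20,\lceil\log_2d\rceil\}$. It carries a center $c\in\mathcal S$ and a radius $R\le1$ from one epoch to the next. Epoch $k$ uses
$$N=2^k,\qquad\lambda=100k,\qquad\beta=d\lambda^2,\qquad\Lambda=10\lambda^2,$$
$$\eta=\sqrt{R/(dN)},\qquad b=\sqrt{dNR},\qquad u=\lambda^3b,\qquad B=200u.$$
The quantity $b$ is the cost of $N$ rounds of bandit learning when $\chi^2(x^\star\|c)$ is about $R$. The aim is to keep $b$ near $d/\Delta$ as $N$ doubles.

### 4.1 Design-penalized play

An epoch consists of blocks of at most $N$ rounds. A *design block* receives a matrix $H\succ0$ and defines
$$\mu(p)=\lambda_{\min}(H^{1/2}D_pH^{1/2}),\qquad\varphi(p)=B\,(1-\mu(p))_+ .$$
The penalty $\varphi$ is convex and Lipschitz, takes values in $[0,B]$, and vanishes when $D_p^{-1}\preceq H$. With time counted from the start of the block, the learner computes
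$$p_t=\arg\min_{p\in\mathcal S}\Big\{p^\top\widehat L_{t-1}+\frac{\mathrm{KL}(p\|c)}\eta+\varphi(p)\Big\},\tag{2}$$
where
$$\widehat L_t=\sum_{s\le t}\widehat\ell_s,\qquad\widehat\ell_t=\frac{(1-Y_t)e_{i_t}}{p_{t,i_t}+\eta}.$$
If $\mu(p_t)<1/2$, the block *stops* without playing $p_t$. Every strategy that is played therefore satisfies
$$D_{p_t}^{-1}\preceq2H.\tag{3}$$
This bounds the variance of importance-weighted estimates, however the opponent times its columns. A *fallback block* runs (2) for $N$ rounds with $\varphi\equiv0$ and no stopping rule.

### 4.2 Design update and certification

A design block is *complete* if it lasts $N$ rounds. Let $n_j$ count the appearances of column $j$ in the block. Let $s_t$ count the appearances of $j_t$ up to and including round $t$. Define
$$w_t=\frac{Y_te_{i_t}}{\max\{p_{t,i_t},1/(ds_t)\}},\qquad\widehat A_j=\frac1{n_j}\sum_{t:j_t=j}w_t,\qquad Q(x)=\min_{\nu\in\mathbb R}\sum_jn_j(x^\top\widehat A_j-\nu)^2,$$
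omitting columns with $n_j=0$. The quadratic form $Q$ measures how far $x$ is from equalizing the columns. The next design matrix is
$$H^+=2J+\tfrac14(H+Q/\beta).\tag{4}$$
It tolerates large variance in directions that the data already exclude and tightens the others.

After the last block of an epoch, DPE sets $G=H+Q/d$ using that block's $H$ and $Q$. It then solves the semidefinite program
$$\text{minimize }R'\quad\text{subject to}\quad D_{c'}^{-1}-J\preceq R'G,\quad c'\in\mathcal S,\quad c'\ge\mathbf 1/N,\quad R'\ge d/N.\tag{5}$$
The program is feasible because $G\succ0$ and $N\ge d$. Its solution satisfies $\chi^2(x^\star\|c')\le R'G(x^\star)$.

### 4.3 Complete algorithm

**Algorithm 1 (DPE).** Start with $c=\mathbf 1/d$ and $R=1$. For $k=k_0,k_0+1,\dots$:

1. If $\Lambda R\le c_{\min}/4$, where $c_{\min}=\min_ic_i$, the epoch is *warm*. Run one design block with $H=4D_c^{-1}$.
2. Otherwise the epoch is *cold*. Run $k+1$ design blocks, starting with $H=NI$ and applying (4) between blocks.
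3. If a block stops, skip the remaining design blocks, run one fallback block, and put $R'=\infty$. If no block stops, obtain $(c',R')$ from (5), with any fixed tie-breaking rule.
4. If $R'<\min\{8R,1\}$, *adopt* $(c,R)\leftarrow(c',R')$. Otherwise keep $c$ and set $R\leftarrow\min\{8R,1\}$.

Each round requires one convex minimization in $d$ variables. Each epoch requires at most one semidefinite program.

### 4.4 Theoretical results and scope

**Theorem 1 (Upper bound).** *Under Assumption 1, for every opponent and every $T\ge1$, DPE satisfies both*
$$\mathbb E\,\mathrm{Reg}_T\le C\Big(\frac d\sigma\log T+\frac d\Delta\log^9\frac1\Delta\Big)\le C\,\frac d\Delta\Big(\log T+\log^9\frac1\Delta\Big)\tag{6}$$
*and*
$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt{dT}\,\log^4(dT).\tag{7}$$

Bound (7) matches, up to logarithms, the lower bound $\frac1{64}\min\{T,\sqrt{dT}\}$ that Anonymous (2027, Theorem 2) proves for this class, when combined with the trivial bound $T$. The next result explains why no further regularity parameter appears in (6).

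**Proposition 1 (Deletion coupling).** *Under Assumption 1 there are $r_1,\dots,r_d\in\mathcal S$ such that, for all $j$ and $l$,*
$$r_j^\top A_l=v+\Delta\Big(1-\frac{\mathbf 1\{l=j\}}{y_j^\star}\Big),\qquad\sum_jy_j^\star r_j=x^\star.\tag{8}$$
*Moreover, $\Delta\le\sigma\le1$, $\ y_j^\star\ge\Delta$ and $x_i^\star\ge\Delta^2/2$ for all $i,j$. In particular, $\Delta\le1/d$.*

**Theorem 2 (Lower bound).** *Let $0<\Delta_0\le1/(8d)$ and $T\ge1$. For every learner, even one that knows $\Delta_0$ and $T$, there are an opponent and a Bernoulli game satisfying Assumption 1 with $\Delta\ge\Delta_0$ such that*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac d{225\Delta_0}\log\Big(1+\frac{T\Delta_0^2}{16d}\Big).$$

Let $V_T(d,\Delta_0)$ be the minimax expected regret over all opponents, payoff laws and games satisfying Assumption 1 with $\Delta\ge\Delta_0$.

**Corollary 1 (Minimax rate).** *Let $\Delta_0\le1/(8d)$. If $\log T\ge\log^9(1/\Delta_0)$, then $V_T(d,\Delta_0)=\Theta((d/\Delta_0)\log T)$ with universal constants. For every $T\ge64d^3$,*
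$$C^{-1}\min\{\sqrt{dT},d/\Delta_0\}\le V_T(d,\Delta_0)\le C\min\{\sqrt{dT},d/\Delta_0\}\log^9T.$$

**Corollary 2 (Identity games).** *On $A=I_d$, DPE has expected regret $O(d^2\log T+d^3\log^9d)$. Next, fix $0<a\le1/4$ and $0<\delta\le a/(8d)$, and consider the games*
$$\tfrac12J+aI+\theta\mathbf 1^\top-\mathbf 1\theta^\top,\qquad\mathbf 1^\top\theta=0,\quad\|\theta\|_\infty\le\delta.$$
*For all sufficiently large $T$, their minimax expected regret is $\Theta((d^2/a)\log T)$ with universal constants, and DPE attains this order.*

For $I_d$, the high-probability bound of Anonymous (2027) is $O(d^8\mathcal L+d^4\mathcal L\log T)$, where $\mathcal L$ has order $\log d+\log\log T$ at fixed confidence.

## 5 Conclusion

In fully mixed games the deletion gap plays the role that the reward gap plays in bandits. It prices the opponent's concealment of a column. By Proposition 1, it also bounds how estimation error moves the equilibrium. DPE uses both facts without estimating the gap.

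**Limitations.** The guarantees hold in expectation and require Assumption 1. We claim nothing for rectangular games, boundary equilibria or multiple equilibria. At moderate horizons the bounds differ by logarithmic factors, and the gap-dependent minimax rate for $T<64d^3$ remains open. The constants are large, the optimization steps are assumed exact, and we report no experiments.

# Appendix

## A Proof of Theorem 1

This section assembles Lemmas 1–6. They are proved in order in Sections B–E, using Proposition 1.

**Terminology.** Fix $T$ and consider only epochs that start by round $T$. An epoch is *finished* if the horizon does not cut it short. A finished epoch $k$ lasts at least $2^k$ rounds. Subscripts indicate the epoch when needed. Put
$$g=\mathrm{KL}(x^\star\|c)/\eta,\qquad\bar b=10\lambda^4d/\Delta.$$
The algorithm maintains $c\ge\mathbf 1/N$ and $d/N\le R\le1$. Hence
$$\eta\ge1/N,\qquad d\le b\le\sqrt{dN},\qquad b=\eta dN=R/\eta,\qquad b_{k+1}\le4b_k,\qquad u_{k+1}\le5u_k.$$

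- A matrix $H$ is *admissible* if $H\succeq2D_{x^\star}^{-1}$. In that case $\varphi(p)=0$ for every $p\ge x^\star/2$.
- A complete design block is *deficient* if $n_j<y_j^\star N/2$ for some $j$.
- A complete design block is *balanced* if $y_j^\star N/2\le n_j\le2y_j^\star N$ for all $j$.
- An epoch is *informative* if all its design blocks are complete and none is deficient.

Section B assigns each epoch a *charge* $Z_k$ such that $\mathbb E\,\mathrm{Reg}_T\le\mathbb E\sum_kZ_k$. An epoch is *profitable* if $Z_k\le-60u_k$.

Section C defines when an epoch is *bad*, which happens for epoch $k$ with probability at most $e^{-10k}$. Put $k_*=k_0$ if no epoch is bad. Otherwise put $k_*=2(K+1)$, where $K$ is the last bad epoch. Epochs $k\ge k_*$ are *clean*.

An epoch is *late* if $N\ge(\lambda/\Delta)^{13}$. Since $(21/20)^{13}<2$ and $d\le1/\Delta$, the late epochs are those with $k\ge k_1$, for some $k_1\le C\log(1/\Delta)$.

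*Proof of Theorem 1.* Call an epoch $k\ge k_*+2$ *covered* if epoch $k-1$ or $k-2$ is profitable. Since $2(u_{k+1}+u_{k+2})\le60u_k$,
$$\sum_kZ_k\le\sum_kZ_k^+-2\sum_{k\text{ covered}}u_k.$$

Let $U$ be the set of uncovered epochs $k\ge\max\{k_*,k_1\}+2$, and take $k\in U$. Lemma 6, applied to epochs $k-2$ and $k-1$, shows that epochs $k-1$ and $k$ are warm. It also shows that the block of epoch $k-1$ is balanced and yields $R'\le16d/(N_{k-1}\sigma^2)<1$. Thus $b_k\le6d/\sigma$. Lemmas 1 and 4 give $Z_k\le2g_k+4b_k$.

If the new center was adopted, then $g_k\le b_kG_{k-1}(x^\star)$, because $\mathrm{KL}\le\chi^2$. Otherwise $R_k=8R_{k-1}$, so $\eta$ doubles and $g_k=g_{k-1}/2$. In both cases,
$$g_k\le\tfrac12g_{k-1}+b_kG_{k-1}(x^\star).$$
Summing over $U$ gives $\sum_Ug_k\le\sum_{k\notin U}g_k+2\sum_Ub_kG_{k-1}(x^\star)$. Therefore
$$\sum_kZ_k\le\sum_{k\notin U}\big(Z_k^++2g_k-2u_k\mathbf 1\{k\text{ covered}\}\big)+\frac{24d}\sigma\sum_{k\in U}\big(1+G_{k-1}(x^\star)\big).\tag{9}$$

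*The sum over $U$.* By Lemma 4, it is at most
$$\sum_{k:\,2^k\le T}\big(6+Q_k(x^\star)/d\big)\,\mathbf 1\{k\text{ is warm},\ H_k(x^\star)\le5,\text{ and its block is balanced}\}.$$
The first two conditions are decided before the block starts. Lemma 2(b) bounds the expectation by $166\log_2T$.

*Epochs $k\le k_*+1$.* On every path, $g_k\le kN$ and $b_k\le N$. Lemma 1(a) gives $Z_k^++2g_k\le Ck^42^k$. The expected total is at most
$$Ck_0^42^{k_0}+C\sum_{K\ge k_0}e^{-10K}K^44^K\le Cd\log^4(2d).\tag{10}$$

*Covered epochs with $Z_k\le u_k$.* Their terms in (9) are nonpositive, since $2g_k\le2\Lambda_kb_k\le u_k$ by Lemma 4.

*The remaining epochs.* A covered epoch with $Z_k>u_k$ has $b_k<\bar b_k$ and $k<k_1$, by Lemmas 5 and 6. An uncovered epoch $k\ge k_*+2$ outside $U$ has $k\le k_1+1$, and its predecessor is not profitable. By Lemma 5, either $b_{k-1}<\bar b_{k-1}$ or $b_k\le\bar b_{k-1}$. In every case $b_k\le4\bar b_k$, so
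$$Z_k^++2g_k\le4\lambda_ku_k\le160\lambda_k^8d/\Delta.$$
These epochs contribute at most $Ck_1^9d/\Delta$. Together with $\sigma\ge\Delta$ and $d\le1/\Delta$, this proves (6).

For (7), we may assume $T>d$, since regret is at most $T$. Every started epoch then has $2^k\le CT$. By Lemma 5, each clean epoch has $Z_k\le3\lambda_k^4\sqrt{d2^k}$. Summing over epochs and adding (10) proves (7). ∎

## B The Charge of a Block

Consider a block that plays $\tau\le N$ rounds, possibly cut short by the horizon. Let $\ell_t=\mathbf 1-A_{j_t}$, $L=\sum_{t\le\tau}\ell_t$ and $\widehat L=\widehat L_\tau$. The regret of the block is $\sum_{t\le\tau}(p_t-x^\star)^\top\ell_t$. For a complete block, (8) gives
$$(r_j-x^\star)^\top L=-\Delta\,(N-n_j/y_j^\star).\tag{11}$$

Let $F_t$ be the minimum of the objective in (2) with $\widehat L_t$ in place of $\widehat L_{t-1}$. For $z\in\mathcal S$, put $M_z=\exp(\eta z^\top(\widehat L-L))$. The charge of the block is
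$$\zeta=F_\tau-x^{\star\top}L+2b-\frac{M_{x^\star}-1}\eta-\frac1{\eta dN}\sum_jM_{r_j}.$$
The charge $Z_k$ is the sum of the charges of the blocks in epoch $k$. The exponential terms let us combine a bound in expectation with bounds that hold on every path.

**Lemma 1.** *Given the history at the start of a block, its expected regret is at most $\mathbb E\zeta$. On every path the following hold.*

*(a) For every $z\in\mathcal S$,*
$$\zeta\le(z-x^\star)^\top\widehat L+\mathrm{KL}(z\|c)/\eta+\varphi(z)+2b.$$
*In particular, $\zeta\le g+2b+\varphi(x^\star)$.*

*(b) If $H$ is admissible and the block stops, then $\zeta\le g+2b-B/2$.*

*(c) If the block is deficient, then $\zeta\le-\Delta N/2+3\log N/\eta+B+2b$.*

*Proof.* The minimizer $p_t$ is positive, because $\varphi$ is Lipschitz. By convexity and first-order optimality, the objective in (2) is at least $F_{t-1}+\mathrm{KL}(p\|p_t)/\eta$ at every $p$. Hence
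$$F_t-F_{t-1}\ge-\frac1\eta\log\sum_ip_{t,i}e^{-\eta\widehat\ell_{t,i}}\ge p_t^\top\widehat\ell_t-\frac\eta2\sum_ip_{t,i}\widehat\ell_{t,i}^{\,2}.$$
Given the past and $j_t$, the right side has mean at least $p_t^\top\ell_t-\frac32\eta d$. Since $F_0\ge0$,
$$\mathbb E\sum_{t\le\tau}p_t^\top\ell_t\le\mathbb EF_\tau+\tfrac32b.$$

For fixed $z\in\mathcal S$, set $\omega=\eta z_{i_t}(1-Y_t)/p_{t,i_t}$. Then $\eta z^\top\widehat\ell_t\le\omega/(1+\omega)\le\log(1+\omega)$. The conditional mean of $\exp(\eta z^\top\widehat\ell_t)$ is thus at most $1+\eta z^\top\ell_t$, which gives $\mathbb EM_z\le1$. Since $1/(\eta N)\le1\le b/2$, the claim about expectations follows.

The inequality $\log M_{x^\star}\le M_{x^\star}-1$ gives
$$\zeta\le F_\tau-x^{\star\top}\widehat L+2b.\tag{12}$$
Bounding $F_\tau$ by the objective at $z$ proves (a).

For (b), the point $z=(x^\star+p_{\tau+1})/2$ has zero penalty. Convexity gives
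$$F_\tau\le\tfrac12\big(x^{\star\top}\widehat L+g\big)+\tfrac12\big(F_\tau-\varphi(p_{\tau+1})\big).$$
Rearrange, use $\varphi(p_{\tau+1})>B/2$, and apply (12).

For (c), choose $j$ with $n_j<y_j^\star N/2$. We have $F_\tau\le r_j^\top\widehat L+\log N/\eta+B$ and
$$\eta r_j^\top(\widehat L-L)=\log M_{r_j}\le\frac{M_{r_j}}{dN}+\log(dN)-1.$$
Substitute these bounds into the definition of $\zeta$. Then use $M_{x^\star}\ge0$, $d\le N$ and (11). ∎

## C Estimation Under an Adaptive Opponent

For a complete design block, define the quadratic form
$$\mathcal E(x)=\sum_jn_j\big(x^\top(\widehat A_j-A_j)\big)^2.$$
Since $x^\star$ equalizes the true columns, $Q(x^\star)\le\mathcal E(x^\star)$.

**Lemma 2.** *Condition on the history at the start of a design block.*

*(a) Outside an event of probability $e^{-12k}$, if the block is complete then $\mathcal E\preceq\beta H$. If in addition the epoch is warm, then $\|\widehat L-L\|_\infty\le16\sqrt{\lambda N}/c_{\min}$.*

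*(b) $\mathbb E\big[Q(x^\star)\mathbf 1\{\text{the block is balanced}\}\big]\le32dH(x^\star)$.*

An epoch is *bad* if one of its complete design blocks violates (a). This has probability at most $(k+1)e^{-12k}\le e^{-10k}$.

We use the rectangular matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Suppose a $d_1\times d_2$ matrix martingale $X$ starts at zero and has increments of norm at most $\rho$. Suppose both of its predictable quadratic variations have norm at most $V$. Then
$$\mathbb P(\|X\|\ge y)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{V+\rho y/3}\Big).$$

*Proof.* Write $\mathbb E_t$ for expectation given the past and $j_t$. Put $S_j=\sum_{t:j_t=j}(w_t-\mathbb E_tw_t)$.

*Bias.* By Cauchy–Schwarz and (3),
$$|x^\top(\mathbb E_tw_t-A_{j_t})|\le\sum_{i:\,p_{t,i}<1/(ds_t)}|x_i|\le\sqrt{2H(x)/s_t}.$$
The total over the appearances of column $j$ is at most $2\sqrt{2n_jH(x)}$. Hence
$$\mathcal E(x)\le2\sum_j\frac{(x^\top S_j)^2}{n_j}+16dH(x).\tag{13}$$

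*Fluctuation.* Let $\xi_t=(2H)^{-1/2}(w_t-\mathbb E_tw_t)$. We have $(2H)^{-1}\preceq D_{p_t}$ and $\mathbb E_tw_tw_t^\top\preceq D_{p_t}^{-1}\preceq2H$. Therefore
$$\|\xi_t\|\le2\sqrt{ds_t},\qquad\mathbb E_t\xi_t\xi_t^\top\preceq I.$$

The opponent chooses the counts $n_j$, so we treat all dyadic counts at once. Define $f_t\in\mathbb R^{[d]\times\{0,\dots,k\}}$ and the matrix martingale $X$ by
$$f_t(j,q)=2^{-q/2}\mathbf 1\{j_t=j,\ s_t\le2^q\},\qquad X=\sum_{t\le\tau}\xi_tf_t^\top.$$
Since $\|f_t\|^2\le2/s_t$, the increments have norm at most $3\sqrt d$.

For every $(j,q)$ we have $\sum_tf_t(j,q)^2\le1$. Thus $\sum_t\|f_t\|^2\le d(k+1)$. Also, $\sum_tf_tf_t^\top$ is block diagonal in $j$, and each block has trace at most $k+1$. Both quadratic variations consequently have norm at most $d(k+1)$. With $\lambda=100k$, Freedman's inequality gives
$$\mathbb P\big(\|X\|\ge\lambda\sqrt d/3\big)\le d(k+2)e^{-15k}.$$

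For each played column $j$, choose $q$ with $n_j\le2^q<2n_j$. Column $(j,q)$ of $X$ equals $2^{-q/2}(2H)^{-1/2}S_j$. It follows that $\sum_j(x^\top S_j)^2/n_j\le4\|X\|^2H(x)$. Outside the event above, (13) gives
$$\mathcal E\preceq(8\lambda^2/9+16)\,dH\preceq\beta H.$$

In a warm epoch, (3) gives $p_t\ge c/8$. Each $\widehat\ell_{t,i}$ then lies in $[0,8/c_{\min}]$ and has bias at most $8\eta/c_{\min}$. Since $\eta N\le\sqrt N$, the Azuma–Hoeffding inequality gives the bound on $\|\widehat L-L\|_\infty$, except with probability $2de^{-2\lambda}$. As $d\le2^k$, the two failure probabilities sum to less than $e^{-12k}$. This proves (a).

For (b), on a balanced block $x^{\star\top}S_j$ equals the sum of its terms with $s_t\le2y_j^\star N$. That truncated martingale has second moment at most $4y_j^\star NH(x^\star)$. Divide by $n_j\ge y_j^\star N/2$ and apply (13). ∎

## D The Design Recursion and Recovery from Errors

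**Lemma 3.** *In an epoch that is not bad, every complete design block satisfies*
$$Q(x^\star)\le\beta H(x^\star),\qquad H^+(x^\star)\le2+H(x^\star)/2.$$
*Suppose also that $N\Delta^2\ge32\beta$. Then $NI$ is admissible, and $H^+$ is admissible after every complete block that is not deficient. If the epoch is informative, then $R'\le4\beta/(N\Delta^2)$.*

*Proof.* The two displayed bounds follow from $Q(x^\star)\le\mathcal E(x^\star)$, Lemma 2(a) and (4).

Let $W$ be the form $Q$ with $A$ in place of $\widehat A$. The triangle inequality gives $W\preceq2Q+2\beta H$. Definition (1) extends by homogeneity and continuity to
$$\min_\nu\sum_jy_j^\star(x^\top A_j-\nu)^2\ge\sigma^2(D_{x^\star}^{-1}-J)(x)\qquad(x\in\mathbb R^d).$$
For a block that is not deficient, we obtain
$$Q+\beta H\succeq\frac W2\succeq\frac{N\sigma^2}4\,(D_{x^\star}^{-1}-J)\succeq0.\tag{14}$$
Since $N\sigma^2\ge32\beta$, substitution into (4) gives $H^+\succeq2D_{x^\star}^{-1}$.

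Also, $x_i^\star\ge\Delta^2/2\ge2/N$, so $NI$ is admissible. Finally, $G\succeq H+Q/\beta$. By (14), the pair $(x^\star,4\beta/(N\Delta^2))$ is feasible in (5). ∎

**Lemma 4.** *In a clean epoch, $g\le\Lambda b$. If the epoch is cold, then $\Lambda R>\Delta^2/16$. If it is warm, then $H$ is admissible and*
$$\chi^2(x^\star\|c)\le\Lambda R,\qquad c/2\le x^\star\le3c/2,\qquad c_{\min}\ge\Delta^2/3,\qquad H(x^\star)\le5.$$

*Proof.* Let $\varepsilon_k=\chi^2(x^\star\|c_k)/(\Lambda_kR_k)$ if $R_k<1$, and let $\varepsilon_k=0$ otherwise. Then $\varepsilon_{k_0}=0$, and always $\varepsilon_k\le4^k$. We claim that after a finished epoch that is not bad,
$$\varepsilon_{k+1}\le\max\{1,\varepsilon_k/8\}.$$
This is immediate when no new center is adopted. When one is adopted, Lemma 3 gives
$$\varepsilon_{k+1}\le\frac{G(x^\star)}{\Lambda_{k+1}}\le\frac{(1+\lambda^2)H(x^\star)}{10\lambda^2}\le\frac{H(x^\star)}8,$$
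where $H$ belongs to the last block.

In a cold epoch, $H(x^\star)$ starts at most $2^k$ and undergoes $k$ updates, so it ends at most $5$ by Lemma 3. In a warm epoch, $\Lambda R\le1/8$, so
$$H(x^\star)=4+4\chi^2(x^\star\|c)\le4+\varepsilon_k/2.$$
The claim follows in both cases. Hence $\varepsilon_k\le1$ for all $k\ge k_*$.

If $R<1$, then $\mathrm{KL}(x^\star\|c)\le\chi^2(x^\star\|c)\le\Lambda R$. If $R=1$, then $\mathrm{KL}(x^\star\|c)\le\log N\le\Lambda$. Thus $g\le\Lambda b$.

In a warm epoch, $\chi^2(x^\star\|c)\le c_{\min}/4$. This gives $|x_i^\star-c_i|\le c_i/2$, and the other assertions about warm epochs follow.

Finally, suppose $\Lambda R\le\Delta^2/16$. A coordinate with $c_i<x_i^\star/2$ would contribute at least $x_i^\star/2\ge\Delta^2/4$ to $\chi^2(x^\star\|c)$, which is impossible. So $c_{\min}\ge\Delta^2/4\ge4\Lambda R$, and the epoch is warm. ∎

## E Learn or Earn

**Lemma 5 (All scales).** *Every clean epoch has $Z_k\le3\lambda u$. If $b\ge\bar b$, then $Z_k\le u$. If moreover the epoch is finished and not profitable, then it is informative and $b_{k+1}\le\bar b_k$.*

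*Proof.* There are at most $k+2$ blocks. By Lemma 4, their terms $g+2b$ total at most $11(k+2)\lambda^2b\le u$. Lemma 1(a) therefore gives $Z_k\le u+(k+1)B\le3\lambda u$.

Assume $b\ge\bar b$. From $N\ge b^2/d$ and $1/\eta=dN/b$ we obtain
$$\Delta N\ge10\lambda u,\qquad N\Delta^2\ge32\beta,\qquad3\log N/\eta\le\Delta N/10.$$
If some block is deficient, Lemma 1(c) gives
$$Z_k\le3\lambda u-\tfrac25\Delta N\le-\lambda u,$$
so the epoch is profitable.

Otherwise, every design matrix in the epoch is admissible, by Lemmas 3 and 4. Then $Z_k\le u$. If a block stops, Lemma 1(b) improves this to $Z_k\le u-100u$, so the epoch is again profitable.

A finished epoch that is not profitable is therefore informative. Lemma 3 gives $b_{k+1}\le3\lambda d/\Delta\le\bar b_k$. ∎

**Lemma 6 (Late scales).** *Every clean late epoch has $Z_k\le u$. If it is finished and not profitable, the next epoch is warm. If in addition the epoch itself is warm, its block is balanced and $R'\le16d/(N\sigma^2)$.*

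*Proof.* The numerical comparisons below use only $N\ge(\lambda/\Delta)^{13}$, $\lambda\ge2000$ and $d\le1/\Delta$.

*Cold epochs.* Lemma 4 gives $b^2>dN\Delta^2/(160\lambda^2)\ge\bar b^2$. By Lemma 5, $Z_k\le u$, and a finished epoch that is not profitable is informative.

*Warm epochs.* The design matrix is admissible, so $Z_k\le2(g+2b)\le u$. A stop makes the epoch profitable, by Lemma 1(b).

Suppose the block is complete and $n_j<(1-\Delta)y_j^\star N$ for some $j$. By (11), Lemma 2(a) and $c_{\min}\ge\Delta^2/3$,
$$(r_j-x^\star)^\top\widehat L\le-\Delta^2N+96\sqrt{\lambda N}/\Delta^2\le-\Delta^2N/2.$$
Take $z=x^\star+\alpha(r_j-x^\star)$ with $\alpha=\Delta^2c_{\min}/16$. Then $\varphi(z)=0$ and
$$\mathrm{KL}(z\|c)\le\chi^2(z\|c)\le2\Lambda R+4\alpha^2/c_{\min}.$$
Lemma 1(a) and $1/\eta\le N$ give
$$Z_k\le-\frac{\alpha\Delta^2N}2+\frac{4\alpha^2N}{c_{\min}}+2\Lambda b+2b\le-\frac{\Delta^6N}{192}+u\le-60u.$$
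The last step uses $u\le\lambda^3\sqrt{N/\Delta}$.

Hence a finished warm epoch that is not profitable has $n_j\ge(1-\Delta)y_j^\star N$ for all $j$. The counts sum to $N$, so also $n_j\le(y_j^\star+\Delta)N\le2y_j^\star N$. Its block is balanced, and the epoch is informative.

*The next epoch.* After an informative epoch of either kind, Lemma 3 gives
$$\Lambda_{k+1}R_{k+1}\le\frac{48d\lambda^4}{N\Delta^2}\le\frac{\Delta^2}{16}.$$
The next epoch is warm by Lemma 4.

*The radius after a balanced warm block.* Write $\|h\|_\star^2=\sum_ih_i^2/x_i^\star$. Lemma 4 gives $H(h)\le6\|h\|_\star^2$. For $\mathbf 1^\top h=0$, inequality (14) then yields
$$Q(h)\ge\Big(\frac{N\sigma^2}4-6\beta\Big)\|h\|_\star^2\ge\frac{N\sigma^2}8\|h\|_\star^2.$$
Let $\widehat x$ minimize $Q$ on the hyperplane $\mathbf 1^\top x=1$. On that hyperplane, $Q(x-\widehat x)\le Q(x)$. Taking $x=x^\star$ gives
$$\|x^\star-\widehat x\|_\star^2\le\frac{40\beta}{N\sigma^2}\le\frac{\Delta^2}8\le\frac14\min_ix_i^\star.$$
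Thus $\widehat x\ge x^\star/2\ge\mathbf 1/N$. For every $x$ on the hyperplane,
$$\chi^2(x\|\widehat x)\le2\|x-\widehat x\|_\star^2\le\frac{16d}{N\sigma^2}\,G(x).$$
By homogeneity and continuity, $(\widehat x,16d/(N\sigma^2))$ is feasible in (5). ∎

## F Proof of Proposition 1

*Proof.* Take $y\in\mathcal S$ with $y\ne y^\star$, and let $s=\max_j(1-y_j/y_j^\star)\in(0,1]$. Then $y=(1-s)y^\star+sy'$ for some $y'\in\mathcal S$ with a zero coordinate. Since $Ay^\star=v\mathbf 1$,
$$\max_i(Ay)_i=(1-s)v+s\max_i(Ay')_i\ge v+s\Delta.$$
Thus, for each fixed $j$ and all $y\in\mathcal S$,
$$\max_i(Ay)_i\ge v+\Delta(1-y_j/y_j^\star).$$
The right side is affine in $y$. The minimax theorem supplies $r_j\in\mathcal S$ satisfying the first relation in (8) with $\ge$ for every $l$. Both sides have $y^\star$-average $v$, and $y^\star$ has full support, so equality holds.

Now let $\mathbf 1^\top x=1$ and $\omega_j=x^\top A_j-v$, so that $\sum_jy_j^\star\omega_j=0$. The vector
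$$x'=\sum_jy_j^\star(1-\omega_j/\Delta)\,r_j$$
sums to one and has payoff $v+\omega_l$ against column $l$. Thus $h=x-x'$ satisfies $\mathbf 1^\top h=0$ and $A^\top h=0$. For small $\epsilon$, the strategy $x^\star+\epsilon h$ is optimal, so uniqueness forces $h=0$.

The case $x=x^\star$ gives the second relation in (8). For general $x$, we get
$$x-x^\star=-\frac1\Delta\sum_jy_j^\star\omega_jr_j.$$
By Cauchy–Schwarz and $\sum_jy_j^\star r_{j,i}=x_i^\star$,
$$\chi^2(x\|x^\star)\le\frac1{\Delta^2}\sum_i\sum_jy_j^\star r_{j,i}\,\omega_j^2=\frac1{\Delta^2}\sum_jy_j^\star\omega_j^2.$$
Hence $\sigma\ge\Delta$.

By (8), $\Delta/y_j^\star$ is a difference of two payoffs in $[0,1]$, so $y_j^\star\ge\Delta$. Taking $x=e_i$ in (1) gives $\sigma^2(1/x_i^\star-1)\le1$. This implies $x_i^\star\ge\Delta^2/2$. Applied to a row with $x_i^\star\le1/2$, it also implies $\sigma\le1$. ∎

## G Proofs of Theorem 2 and the Corollaries

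Fix $s\in\{-1,1\}$, $0<a\le1/4$ and $0<\delta\le a/(8d)$. For $\mathbf 1^\top\theta=0$ and $\|\theta\|_\infty\le\delta$, define
$$A^\theta_{ij}=\tfrac12-sa\,\mathbf 1\{i=j\}+\theta_i+s\theta_j\in[\tfrac15,\tfrac45].$$
The only equalizing strategies are $x^\star=\mathbf 1/d+\theta/a$ and $y^\star=\mathbf 1/d+s\theta/a$. Their coordinates lie in $[7/(8d),9/(8d)]$. They form a fully mixed equilibrium, so every optimal strategy must equalize, and Assumption 1 holds. For all $p,y\in\mathcal S$,
$$v-p^\top A^\theta y=sa\,(p-x^\star)^\top(y-y^\star).\tag{15}$$

**Lemma 7.** *With Bernoulli payoffs, for every learner there are an opponent and a game $A^\theta$ such that*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{2d^2}{225a}\log\Big(1+\frac{T\delta^2}d\Big).$$

*Proof.* Let $m=\lfloor d/2\rfloor$ and $\theta=(\gamma_1,-\gamma_1,\dots,\gamma_m,-\gamma_m)$, with a final zero if $d$ is odd. Draw the $\gamma_l$ independently with density $\delta^{-1}\cos^2(\pi\gamma/(2\delta))$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\delta^2$.

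Let $\widehat\theta_t$ be the posterior mean before round $t$. The opponent draws $j_t$ from $\mathbf 1/d+s\widehat\theta_t/a$. Neither player's choice depends on $\theta$ except through past payoffs. By (15), the expected regret in round $t$ is
$$\mathbb E\big[(p_t-\mathbf 1/d-\theta/a)^\top(\widehat\theta_t-\theta)\big]=\frac1a\,\mathbb E\|\widehat\theta_t-\theta\|_2^2.$$

Let $I_l$ be the prior-averaged Fisher information about $\gamma_l$ in the first $t-1$ rounds. The van Trees inequality states that every estimator of $\gamma_l$ has mean squared error at least $1/(I_l+\pi^2/\delta^2)$.

The gradient of each entry with respect to $\gamma$ has squared norm at most $4$, and each Bernoulli variance is at least $4/25$. The chain rule for Fisher information gives $\sum_lI_l\le25(t-1)$. By Cauchy–Schwarz,
$$\mathbb E\|\widehat\theta_t-\theta\|_2^2\ge\frac{2m^2}{25(t-1)+m\pi^2/\delta^2}.$$
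Summing over $t$ bounds the prior-averaged regret below by
$$\frac{2m^2}{25a}\log\Big(1+\frac{25T\delta^2}{m\pi^2}\Big).$$
Use $d/3\le m\le d/2$, and choose a $\theta$ whose regret is at least the average. ∎

*Proof of Theorem 2.* Take $s=1$, $a=2d\Delta_0$ and $\delta=\Delta_0/4$. For $l\ne j$, equation (15) gives
$$A^\theta_{jl}-v=a\big(x_j^\star+x_l^\star-\|x^\star\|_2^2\big)\ge\frac{5a}{8d}\ge\Delta_0.$$
Row $j$ therefore guarantees $v+\Delta_0$ once column $j$ is deleted, so $\Delta\ge\Delta_0$. Lemma 7 gives the stated bound. ∎

*Proof of Corollary 1.* Suppose $\log T\ge\log^9(1/\Delta_0)$. Since $1/\Delta_0\ge8d\ge16$,
$$\log\frac{T\Delta_0^2}{16d}\ge\log T-4\log\frac1{\Delta_0}\ge\frac12\log T.$$
Theorems 1 and 2 then match.

Now let $T\ge64d^3$. For the lower bound, apply Theorem 2 with gap $\max\{\Delta_0,\sqrt{d/T}\}$, which is at most $1/(8d)$. For the upper bound, use (7) if $T\le d/\Delta_0^2$. Otherwise $\log(1/\Delta_0)\le\log T$, and (6) applies. ∎

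*Proof of Corollary 2.* For $I_d$, direct calculation gives $\sigma=1/d$ and $\Delta=1/(d(d-1))$. The first claim follows from (6).

The perturbed games are the games $A^\theta$ with $s=-1$. For $h=x-x^\star$ with $\mathbf 1^\top h=0$, we have $x^\top A_j-v=ah_j+h^\top\theta$. Hence
$$\sum_jy_j^\star(x^\top A_j-v)^2\ge\frac{7a^2}{8d}\|h\|_2^2\ge\Big(\frac{7a}{8d}\Big)^2\chi^2(x\|x^\star),$$
so $\sigma\ge7a/(8d)$. The deletion gap is continuous and positive on this compact family, so the second term of (6) is bounded uniformly over it. For large $T$, Theorem 1 gives the upper bound and Lemma 7 gives the lower bound. ∎
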